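# Over-balancing in regularized calibrated estimation of propensity scores: exact bias and sharp penalty thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lasso-penalized calibrated estimation of a logistic propensity score, the tuning parameter $\lambda$ bounds the covariate imbalance left by the weights, so small values look desirable. High-dimensional theory for this estimator takes $\lambda$ so large that the limiting weights already satisfy every balance constraint. We determine what happens below that level, for a fixed number of confounders together with $p$ correlated sub-gaussian covariates, allowing model misspecification. Each irrelevant covariate that enters the fit shifts the estimate of a population mean by the same explicit amount of order $1/n$. Augmentation by a linear outcome model does not remove the shift. Let $V$ be the variance of the treatment indicator divided by the limiting propensity score, and let $\lambda(m)=\{2V\log(p/m)/n\}^{1/2}$. There are three sharp thresholds: $\lambda(n^{1/2})$ for root-$n$ inference, $\lambda(n^{3/4})$ for root-$n$ inference after sample splitting, and $\lambda(n)$ for consistency. Just below the last threshold the weights have an explicit non-logistic limit, even under a correct model. In that case no nonnegative weights with the same balance are consistent for all bounded outcomes.

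## 1 Introduction

Inverse probability weights are often fitted so that weighted covariate means in a treatment group match those of a target sample (Hainmueller 2012; Graham et al. 2012; Zubizarreta 2015; Zhao 2019). For high-dimensional data, Tan (2017) proposed minimizing a calibration loss with a Lasso penalty. The tuning parameter $\lambda$ then has a direct interpretation: no covariate mean is out of balance by more than $\lambda$.

This interpretation invites users to make $\lambda$ small. Recent software follows the solution path down to a requested imbalance (Sverdrup & Hastie 2026), and the choice of tolerance is a recognized difficulty (Wang & Zubizarreta 2020; Kaul & Kim 2025). However, the high-dimensional analyses known to us take $\lambda$ to exceed the largest imbalance of the *limiting* weights (Tan 2017, 2020; Bradic et al. 2019; Ning et al. 2020; Chernozhukov et al. 2022). In the notation of the abstract, this requires $\lambda$ to be at least about $\lambda(1)$.

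Two questions arise about the rest of the path. The first is what it costs to balance the covariates better than the true propensity score does, and how far one can go before inference fails. The second is whether further balance can destroy consistency under a correct model and, if so, whether another weighting method could avoid this.

We answer both questions for a design that includes the simulation model of Tan (2017). First, we show that if $\hat k$ covariates are selected, then the weighted estimator is shifted by $-\rho_1\hat k/n$ to first order. Here $\rho_1$ is a partial covariance between the weights and the outcome. We also find the asymptotic value of $\hat k$ as a function of $\lambda$, and show that sample splitting replaces the shift by $\rho_2(\hat k/n)^2$ for another explicit constant.

Second, we identify the limit of the weights when $\lambda$ falls below $\lambda(n)$. The irrelevant covariates then restrict the variance of the weights to less than that of the true weights. The resulting inconsistency is shared by every nonnegative weighting with the same balance.

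For a correct logistic model and nonzero $\rho_1,\rho_2$, the results are as follows.

| Range of $\lambda$ | Augmented estimator |
|---|---|
| above $\lambda(n^{1/2})$ | root-$n$ normal and correctly centered |
| between $\lambda(n^{3/4})$ and $\lambda(n^{1/2})$ | root-$n$ normal only with sample splitting |
| between $\lambda(n)$ and $\lambda(n^{3/4})$ | consistent, but slower than root-$n$ with or without splitting |
| below $\lambda(n)$ | in-sample weights are inconsistent for some bounded outcome |

Section 2 describes the estimators, Section 3 states the results, and Section 4 gives examples. Section 5 discusses scope and related works. All proofs are in the Supplementary Material.

## 2 Background: regularized calibrated estimation

We observe $n$ independent copies of $(Y,T,X,U)$. The treatment $T$ is binary, and $Y=TY^1+(1-T)Y^0$ for potential outcomes $Y^0,Y^1$. The vector $X$ contains the confounders, and $U\in\mathbb R^p$ contains further covariates. We assume $T\perp Y^1\mid X$ and $0<\pi^*(X)<1$, where $\pi^*(X)=P(T=1\mid X)$. The parameter of interest is $\mu^1=E(Y^1)$. Sample averages are written $\tilde E$.

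The regressors are $F=(f^{\mathrm T},U^{\mathrm T})^{\mathrm T}$, where $f=(1,f_1,\ldots,f_s)^{\mathrm T}$ consists of functions of $X$. The analyst does not know which regressors belong to $f$. The estimator $\hat\gamma$ of Tan (2017) minimizes
$$
\tilde E\big\{T\mathrm e^{-\gamma^{\mathrm T}F}+(1-T)\gamma^{\mathrm T}F\big\}+\lambda\sum_{j\ge1}|\gamma_j| . \tag{1}
$$
The inverse of the fitted propensity score is $1+\hat u$, where $\hat u=\exp(-\hat\gamma^{\mathrm T}F)$.

For any $u$, put $v_u=T(1+u)-1$, and write $\hat v=v_{\hat u}$. The optimality conditions for (1) show that $v=\hat v$ satisfies
$$
\tilde E(v)=0,\qquad |\tilde E(vF_j)|\le\lambda\quad(j\ge1), \tag{2}
$$
and that $\tilde E(\hat vF_j)=\lambda\,\mathrm{sign}(\hat\gamma_j)$ whenever $j\ge 1$ and $\hat\gamma_j\ne0$. Let $\hat k$ be the number of these nonzero coefficients.

For a vector $\alpha$ of outcome regression coefficients, the augmented inverse probability weighted (IPW) estimator is
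$$
\hat\mu(\alpha)=\tilde E\{T(1+\hat u)Y-\hat v\,\alpha^{\mathrm T}F\}. \tag{3}
$$
The choice $\alpha=0$ gives the IPW estimator of Tan (2017). Tan (2020) obtained confidence intervals by estimating $\alpha$ with a weighted Lasso.

## 3 Theory

### 3.1 Overview

The following two assumptions are in force throughout.

**Assumption 1.** The law of $(Y^0,Y^1,T,X)$ and the vector $f$ do not depend on $n$. The matrix $E(ff^{\mathrm T})$ is nonsingular, and $Y^1$ and $f$ have finite moments of all orders.

**Assumption 2.** For a constant $K\ge1$, the following hold.

(i) $U=Bf_{1:s}+Z$ and $Z=A\zeta$, where $\|B\|_{\mathrm{op}}\le K$ and $\zeta\in\mathbb R^p$ is independent of $(Y^0,Y^1,T,X)$.

(ii) The coordinates of $\zeta$ are independent with mean 0 and variance 1, and $E\exp(t\zeta_j)\le\exp(Kt^2)$ for all real $t$.

(iii) The matrix $\Sigma=AA^{\mathrm T}$ has unit diagonal, eigenvalues at least $1/K$, and absolute row sums at most $K$.

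(iv) The sequence $\lambda$ is deterministic, and for constants $a,L\in(0,\infty)$,
$$
\frac{\log p}{\log n}\to a,\qquad \frac{n\lambda^2}{2\log n}\to L .
$$

The covariates $U$ may thus be discrete or continuous, and correlated with one another and with the confounders. We call them irrelevant because they carry no information about treatment or outcome given $X$.

The population calibration equation is
$$
E(v_uf)=0 . \tag{4}
$$
By strict monotonicity of the exponential function, it has at most one solution of the form $\bar u=\exp(-\bar\gamma^{\mathrm T}f)$. Put $\bar v=v_{\bar u}$ and $V=E(\bar v^2)$, with $V=\infty$ if there is no such solution. If the logistic model is correct, then $\bar u=u^*:=(1-\pi^*)/\pi^*$ and $V=V^*:=E(u^*)$.

Sections 3.2 and 3.3 use one more condition.

**Assumption 3.** The solution $\bar u$ exists, and $T\bar u$ has finite moments of all orders.

Let $\bar\alpha^{\mathrm T}f$ and $\bar u^{\mathrm{lin}}$ be the population least squares fits of $Y$ and $\bar u$ on $f$, with weight $T\bar u$. We pad $\bar\alpha$ with zeros when it multiplies $F$. Define
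$$
Y^\perp=Y-\bar\alpha^{\mathrm T}f,\qquad \varphi=T(1+\bar u)Y-\bar v\,\bar\alpha^{\mathrm T}f,\qquad \bar\mu=E(\varphi).
$$
Then $\bar\mu=\mu^1$ if the logistic model is correct or $E(Y^1\mid X)$ is linear in $f$. With $q=P(T=0)=E(T\bar u)$, the two bias constants are
$$
\rho_1=\frac{E(T\bar u^2Y^\perp)}{q},\qquad 
\rho_2=\frac{E\{T\bar u\,(\bar u^{\mathrm{lin}})^2\,Y^\perp\}}{2q^2}.
$$

Let $\bar\Phi$ be the standard normal tail function. Position along the path is measured by
$$
k=2p\,\bar\Phi\big(\lambda\sqrt{n/V}\big)=n^{\kappa+o(1)},\qquad \kappa=a-L/V. \tag{5}
$$
This is approximately the number of covariates that the limiting weights leave out of balance by more than $\lambda$. The usual choice of penalty has $k\to0$. For $0<x<a$, the choice $\lambda=\lambda(n^x)$ gives $\kappa=x$.

Each statement below about $\hat\gamma$ includes the assertion that (1) has a minimizer with probability tending to one. The statement then holds for any measurable choice of minimizer.

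### 3.2 Bias from selected covariates

**Proposition 1.** *Suppose that Assumption 3 holds and $\kappa<1$. For any estimator $\hat\alpha$,*
$$
\hat\mu(\hat\alpha)=\tilde E(\varphi)-\{\rho_1+o_p(1)\}\frac kn+o_p(n^{-1/2})+O\big(\lambda\|\hat\alpha-\bar\alpha\|_1\big). \tag{6}
$$
*If also $\kappa>0$, then $\hat k/k\to1$ in probability.*

The constant $\rho_1$ is the weighted partial covariance of $\bar u$ and $Y$ given $f$. It vanishes if the outcome regression is linear in $f$. It also vanishes if the weights are linear in $f$, as in a completely randomized experiment. A correct logistic model does not make it vanish.

The proof shows where the bias comes from. The coefficients of $U$ are close to the soft-thresholded imbalances of the limiting weights, divided by $q$. Subject $i$ contributes to each of these imbalances, and so raises its own fitted log odds by about $\bar v_ik/(nq)$. The largest weights are therefore reduced by the largest factor. Calibration on $f$ repairs only the linear part of this distortion.

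**Corollary 1.** *In Proposition 1, suppose that $\|\hat\alpha-\bar\alpha\|_1=O_p(\lambda)$.*

*(i) If $k/\sqrt n\to x\in[0,\infty)$, then $\sqrt n\{\hat\mu(\hat\alpha)-\bar\mu\}\to\mathrm N\{-x\rho_1,\mathrm{var}(\varphi)\}$ in distribution.*

*(ii) If $k/\sqrt n\to\infty$, then $(n/k)\{\hat\mu(\hat\alpha)-\bar\mu\}\to-\rho_1$ in probability.*

*(iii) If $\kappa>0$ and $k=O(\sqrt n)$, then the corrected estimator*
$$
\hat\mu(\hat\alpha)+\frac{\hat k}{n}\,\frac{\tilde E\{T\hat u^2(Y-\hat\alpha^{\mathrm T}F)\}}{\tilde E(1-T)}
$$
*equals $\tilde E(\varphi)+o_p(n^{-1/2})$.*

The assumed rate for $\hat\alpha$ is the one established by Tan (2020) for bounded regressors, fixed sparsity and conventional tuning. The oracle choice $\hat\alpha=\bar\alpha$ is allowed, so the bias is not caused by estimating the outcome model. When $\kappa>1/2$, part (ii) holds by (6) for every $\hat\alpha$ with $\|\hat\alpha\|_1=O_p(1)$, including the IPW estimator.

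For $\rho_1\ne0$, the uncorrected estimator has the usual centered normal limit exactly when $k=o(\sqrt n)$. The sharp threshold is therefore $\lambda(n^{1/2})$, which is below $\lambda(1)$. Since $\hat k/k\to1$, the condition can be assessed from the fitted model.

### 3.3 Sample splitting

The bias in (6) arises from each subject's effect on its own weight, which suggests evaluating the weights on new data. Let $\tilde E'$ denote the average over an independent sample of size $n$. Let $\hat\mu'(\hat\alpha)$ be (3) with $\tilde E'$ in place of $\tilde E$, where $\hat\gamma$ and $\hat\alpha$ are computed from the first sample.

**Proposition 2.** *Suppose that Assumption 3 holds, $\kappa<1$, $\|\hat\alpha-\bar\alpha\|_1=O_p(\lambda)$, and $E\exp(t\|f\|_2)<\infty$ for some $t>0$. Then*
$$
\hat\mu'(\hat\alpha)=\tilde E'(\varphi)+\{\rho_2+o_p(1)\}\Big(\frac kn\Big)^2+o_p(n^{-1/2}).
$$

For $\rho_2\ne0$, the centered normal limit now holds exactly when $k=o(n^{3/4})$. Exchanging the two samples and averaging leaves the bias unchanged. The remaining bias comes from the coefficients of $f$. They move by order $k/n$ to offset the distortion in the training sample, and that distortion is absent from the new sample.

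### 3.4 Loss of consistency

Now let $a>1$ and put
$$
c=\frac{L}{a-1}=\lim\frac{n\lambda^2}{2\log(p/n)} .
$$
The condition $\kappa<1$ is equivalent to $c>V$. We turn to smaller values of $c$, and drop Assumption 3.

Let $\mathcal U$ be the set of functions $u(X)\ge0$ that satisfy (4) and have $V(u):=E(v_u^2)<\infty$. Put $V_0=\inf_{\mathcal U}V(u)$ and $H(u)=E\{T(u\log u-u)\}$.

**Proposition 3.** *The constant $V_0$ is finite, and $V_0<V$ unless $\bar u$ exists and is almost surely linear in $f$. Suppose that $a>1$ and $c>V_0$.*

*(i) The function $H$ has a unique minimizer $u_c$ on $\{u\in\mathcal U:V(u)\le c\}$. If $c\ge V$, then $u_c=\bar u$. If $c<V$, then $V(u_c)=c$ and, for some $\gamma_c$ and $\tau>0$,*
$$
\log u_c+\tau u_c=-\gamma_c^{\mathrm T}f . \tag{7}
$$

*(ii) In probability, $\tilde E(T|\hat u-u_c|)\to0$. If $\|\hat\alpha\|_1=O_p(1)$, then also $\hat\mu(\hat\alpha)\to E\{T(1+u_c)Y\}$.*

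For $V_0<c<V$, the limiting weights still balance $f$ exactly. However, they grow only linearly in $-\gamma_c^{\mathrm T}f$, whereas logistic weights grow exponentially. Under a correct model the weights are thus consistent for $c\ge V^*$ and inconsistent for $V_0<c<V^*$. Every reported imbalance tends to zero in both cases.

The next result shows that this failure is due to the degree of balance and not to the loss (1).

**Proposition 4.** *Suppose that $a>1$ and $c<V^*\le\infty$. There are a bounded function $r(X)$ and a constant $\epsilon>0$ with the following property. With probability tending to one, every vector of weights $w_i\ge0$ for which $v=Tw-1$ satisfies (2) has*
$$
\tilde E\{Tw\,r(X)\}\le E\{r(X)\}-\epsilon .
$$

The weights here may depend on all the data and on the true distribution. Together, Propositions 3 and 4 give an optimality property of regularized calibrated estimation. Under a correct model with $V^*<\infty$, it attains, to first order, the smallest imbalance at which any nonnegative weighting is consistent for all bounded outcomes.

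## 4 Examples

**A normal confounder.** Let $P(T=1)=1/2$ and $f=(1,X)^{\mathrm T}$. Suppose that $X$ is $\mathrm N(0,1)$ among the untreated and $\mathrm N(-d,1)$ among the treated, with $d\ne0$. The logistic model is correct, with $u^*=\exp(dX+d^2/2)$. For $Y^1=X^2$, the residual among the treated is $X^2-1$, and
$$
V=\tfrac12\big(1+\mathrm e^{d^2}\big),\qquad \rho_1=d^2\mathrm e^{d^2},\qquad \rho_2=2d^2\mathrm e^{2d^2}.
$$
All three thresholds are sharp. For $d=1$, each selected covariate lowers the estimate by about $2.72/n$.

**A lognormal regressor.** Tan (2017, Section 3.2) illustrated misspecification with $X\sim\mathrm N(0,1)$, $\pi^*=1/(1+\mathrm e^X)$ and $f_1=\mathrm e^{X/2}$, conditioning on finitely many design points. In the population, (4) has no logistic solution. If $\gamma_1<0$, then $E\{T\exp(-\gamma_1f_1)\}=\infty$. If $\gamma_1\ge0$, weighting cannot raise the treated mean of $f_1$, which is below the untreated mean.

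Thus $V=\infty$, while $V_0\le V(u^*)=\mathrm e^{1/2}$. When irrelevant covariates are added with $a>1$, Proposition 3 gives the non-logistic limit (7) for every $c>\mathrm e^{1/2}$, however large.

## 5 Additional discussion

**Estimation of treatment effects.** Replacing $T$ by $1-T$ gives the corresponding results for $\mu^0=E(Y^0)$. The two arms have their own values of $V$ and $\rho_1$. By (5), a common tolerance can give values of $k$ that differ by a power of $n$, so the two biases need not cancel in $\mu^1-\mu^0$.

**Scope.** The number of confounders is fixed here, whereas the theory above $\lambda(1)$ allows it to grow. Our negative results thus hold in a very sparse setting, and our positive results are limited to that setting. Interactions between $U$ and $X$ are not covered, nor is a cross-validated $\lambda$. The results are asymptotic, and we have not assessed their accuracy numerically.

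For scale, the two cross-validated fits in the application of Tan (2017) have 32 and 87 nonzero coefficients, with $\sqrt n\approx76$. Many of those coefficients may belong to real confounders.

**Related works on many covariates.** A bias of order $k/n$ is known for $k$ *prespecified* moments or first-step covariates (Newey & Smith 2004; Cattaneo et al. 2019). The use of sample splitting against own-observation bias is also known (Newey & Robins 2018). Proposition 1 concerns covariates that are selected for their extreme imbalance and then only partly balanced. It shows that the count of selected covariates still governs the bias.

Athey et al. (2018) and Kaul & Kim (2025) analyze approximate balancing under linear outcome models. In our setting a linear outcome model makes both bias constants zero.

**Related works on small Lasso penalties.** In linear regression, penalties of order $\{\log(p/k)/n\}^{1/2}$ were analyzed by Sun & Zhang (2013) and Bellec et al. (2018). We use their device of treating the largest scores separately. Bellec (2018) proved lower bounds on prediction error for small penalties, and the number of selected variables appears as a correction in Bellec & Zhang (2022). These works do not treat weighting or the thresholds found here.

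Our leave-one-out calculation and the form of (7) parallel the proximal maps of El Karoui et al. (2013). The idea that many random linear constraints act like a Euclidean constraint goes back to Gluskin (1989). A related effect of irrelevant features on interpolating estimators appears in Koehler et al. (2021).

---

# Supplementary Material

## I On sample correlations with irrelevant covariates

We abbreviate "with probability tending to one" as whp. The notation $A_n\lesssim B_n$ means that $A_n=O_p(n^\epsilon B_n)$ for every $\epsilon>0$. The positive constants $C$ and $\eta$ do not depend on $n$ and may change from line to line. Unmarked norms are Euclidean. The map $S_t$ soft-thresholds each coordinate at level $t$.

A fixed function $z$ of $(Y,T,X)$ is called *admissible* if all its moments are finite. A subscript $\mathcal D$ denotes conditioning on $\{(Y_i,T_i,X_i):i\le n\}$. Assumption 2 gives $\|\Sigma\|_{\mathrm{op}}\le K$ and $E\exp(b^{\mathrm T}Z)\le\exp(K^2\|b\|^2)$. Union bounds then show that, for admissible $z$,
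$$
\max_i|z_i|\lesssim1,\qquad \max_{i,j}|Z_{ij}|\lesssim1,\qquad \|\tilde E(zZ)\|_\infty\lesssim n^{-1/2}. \tag{S1}
$$

**Lemma 1.** *Let $z$ be admissible with $\sigma^2=E(z^2)>0$, and let $t\asymp\lambda$ be deterministic. Put*
$$
\xi=\tilde E(zZ),\quad y=S_t(\xi),\quad N(t)=\#\{j:|\xi_j|>t\},\quad m=2p\bar\Phi(t\sqrt n/\sigma).
$$

*(i) We have $N(t)=O_p(m)$ and $\|y\|^2=O_p\{m/(n\log n)\}$.*

*(ii) If $m\ge n^\eta$, then $t\|y\|_1=\{\sigma^2+o_p(1)\}m/n$. Moreover, $N(t')/m\to1$ in probability for any deterministic $t'=t\{1+o(1/\log n)\}$.*

*(iii) If $m\ge n^\eta$, then*
$$
Z_i^{\mathrm T}y=(1+r_i)z_i\frac mn+r_i',\qquad \max_i|r_i|=o_p(1),\qquad \max_i|r_i'|\lesssim\sqrt{m/n}.
$$

**Proof.** Apply Lemma 7(i) conditionally to the variables $z_ib^{\mathrm T}Z_i/(n\tilde Ez^2)^{1/2}$, where $b^{\mathrm T}\Sigma b=1$. Their Bernstein constant is $\lesssim n^{-1/2}$, and $\tilde Ez^2=\sigma^2+O_p(n^{-1/2})$. Hence, for any fixed $C$,
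$$
P_{\mathcal D}(|b^{\mathrm T}\xi|>x)=2\bar\Phi(x\sqrt n/\sigma)\{1+o_p(1)\}, \tag{S2}
$$
uniformly over such $b$ and $0\le x\le C\lambda$. For large $C$, the sub-gaussian bound makes the contribution of $x>C\lambda$ smaller than any prescribed power of $1/n$. Integrating (S2) and using Mills' ratio gives, up to factors $1+o_p(1)$,
$$
E_{\mathcal D}N(t)=m,\qquad E_{\mathcal D}\|y\|_1=\frac{m\sigma^2}{nt},\qquad E_{\mathcal D}\|y\|^2=\frac{2m\sigma^4}{(nt)^2}.
$$
Part (i) follows by Markov's inequality.

For (ii), let $x=t\{1+o(1/\log n)\}$, so that $E_{\mathcal D}N(x)=m\{1+o_p(1)\}$. The quantity $G(x)=\|S_x(\xi)\|_1$ is a convex function of $\bar\zeta=\tilde E(z\zeta)$, whose coordinates are conditionally independent. It has a subgradient of squared norm at most $KN(x)$. With $\bar\zeta'$ a conditionally independent copy, Lemma 7(ii) gives
$$
\mathrm{var}_{\mathcal D}\,G(x)\le K\,E_{\mathcal D}\Big\{N(x)\max_j(\bar\zeta_j-\bar\zeta_j')^2\Big\}\lesssim m/n .
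$$
The last step splits the expectation according to whether the maximum exceeds $C\log n/n$. This proves the claim about $\|y\|_1=G(t)$.

Now put $g=t/\log^2n$. Then
$$
G(t')-G(t'+g)\le gN(t')\le G(t'-g)-G(t').
$$
Both outer terms have conditional mean $gm\{1+o_p(1)\}$, which exceeds their standard deviation by a power of $n$. This proves the claim about $N(t')$.

For (iii), let $\xi^{(i)}=\xi-z_iZ_i/n$ and $y^{(i)}=S_t(\xi^{(i)})$. These are conditionally independent of $Z_i$. By (S1), whp $\|\xi-\xi^{(i)}\|_\infty\le g$ for all $i$. On this event,
$$
Z_i^{\mathrm T}(y-y^{(i)})=\frac{z_i}{n}\sum_j\chi_{ij}Z_{ij}^2,\qquad 1\{j\in J_i^+\}\le\chi_{ij}\le1\{j\in J_i^-\},
$$
where $J_i^\pm=\{j:|\xi_j^{(i)}|>t\pm g\}$. The sizes of these sets lie between $N(t+2g)$ and $N(t-2g)$, so they equal $m\{1+o_p(1)\}$ uniformly in $i$.

The sets are conditionally independent of $Z_i$. Lemma 7(iii) and a union bound therefore give $\sum_j\chi_{ij}Z_{ij}^2=m\{1+o_p(1)\}$ uniformly in $i$. Finally, $\max_i\|y^{(i)}\|^2\lesssim m/n$ by (S1) and the bound on $|J_i^-|$. The sub-gaussian bound then yields $\max_i|Z_i^{\mathrm T}y^{(i)}|\lesssim\sqrt{m/n}$. $\Box$

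**Lemma 2.** *Let $z$ be admissible and $1\le m\le n$. Uniformly over unit vectors $b,b'$ with at most $m$ nonzero entries each,*
$$
\big|\tilde E(z\,b^{\mathrm T}Z\,b'^{\mathrm T}Z)-E(z)\,b^{\mathrm T}\Sigma b'\big|\lesssim\sqrt{m/n}.
$$
*Moreover, $\|\tilde E(dZ_S)\|\lesssim(\tilde Ed^2)^{1/2}$ uniformly over $d\in\mathbb R^n$ and index sets with $|S|\le n$.*

**Proof.** Given $\mathcal D$, the summands are independent and sub-exponential, with norms at most $C\max_i|z_i|$. Take $1/4$-nets of the unit spheres on each pair of supports. Together they contain at most $\exp(Cm\log n)$ pairs. Bernstein's inequality bounds the deviation from the conditional mean, whp, by
$$
C\max_i|z_i|\big\{(m\log n/n)^{1/2}+m\log n/n\big\}.
$$
Also $\tilde Ez-Ez=O_p(n^{-1/2})$. The second claim follows from the case $z=1$, $m=n$ and the Cauchy–Schwarz inequality. $\Box$

Fix $M$ so large that, with
$$
\mathcal X_0=\{x:\|f(x)\|\le M,\ u^*(x)\ge1/M\},\qquad I=T\,1\{X\in\mathcal X_0\},
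$$
the matrix $E(Iff^{\mathrm T})$ is nonsingular. For $h=(h_f,h_Z)$, write $\Delta(h)=h_f^{\mathrm T}f+h_Z^{\mathrm T}Z$. The next lemma uses the small-ball method of Mendelson (2015).

**Lemma 3.** *There is $c_0>0$ such that whp, for every unit vector $h$ with $\lambda\|h_Z\|_1\le c_0$,*
$$
\tilde E\big[I\,1\{|\Delta(h)|\ge c_0\}\big]\ge c_0 .
$$

**Proof.** Uniformly over unit vectors, $E\{I\Delta(h)^2\}$ is bounded below and $E\{I\Delta(h)^4\}$ is bounded above. The Paley–Zygmund inequality gives $P(|I\Delta(h)|\ge2c_1)\ge c_1$ for some $c_1>0$.

Let $\chi$ be the continuous piecewise linear function that is 0 on $[-c_1,c_1]$ and 1 outside $[-2c_1,2c_1]$. By symmetrization and contraction, the expected supremum of $|(\tilde E-E)\chi\{I\Delta(h)\}|$ over the stated vectors is at most
$$
(C/c_1)\big\{n^{-1/2}+(c_0/\lambda)\sqrt{\log p/n}\big\}.
$$
This is at most $c_1/4$ for sufficiently small $c_0\le c_1/2$ and large $n$. The bounded differences inequality completes the proof. $\Box$

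## II Technical details

### II.1 Proofs of Propositions 1 and 2 and Corollary 1

Write the linear predictor as $\bar\gamma^{\mathrm T}f+\Delta(b)$, where $b=(\delta,\beta)$. Then $\beta$ is the coefficient vector of $U$. Up to a constant, (1) equals
$$
Q(b)=\tilde E\{T\bar u\,\mathrm e^{-\Delta(b)}+(1-T)\Delta(b)\}+\lambda\|\beta\|_1+\lambda\|\bar\gamma_{1:s}+\delta_{1:s}-B^{\mathrm T}\beta\|_1 .
$$
The last term is $C\lambda$-Lipschitz in $b$.

For a point $b^\circ=(\delta^\circ,\beta^\circ)$, put $u^\circ=\bar u\,\mathrm e^{-\Delta(b^\circ)}$ and $v^\circ=v_{u^\circ}$. Define
$$
\psi(x)=\mathrm e^{-x}-1+x,\qquad D(h)=\tilde E[Tu^\circ\psi\{\Delta(h)\}].
$$

**Lemma 4.** *Fix $\epsilon>0$. Let $b^\circ$, a set $J\subset\{1,\ldots,p\}$ and a number $\omega\ge\lambda$ be possibly random, with $\omega+\lambda|J|^{1/2}=o_p(1)$. Suppose that whp $\max_i|\Delta_i(b^\circ)|\le1$ and, for all $h$,*
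$$
-\tilde E\{v^\circ\Delta(h)\}+\lambda\big(\|\beta^\circ+h_Z\|_1-\|\beta^\circ\|_1\big)\ge\epsilon\lambda\|h_{Z,J^c}\|_1-\omega\|h\| . \tag{S3}
$$
*Then whp $Q$ has a minimizer, and every minimizer $b^\circ+h$ satisfies*
$$
\|h\|\le C\omega,\qquad D(h)\le C\omega^2,\qquad \lambda\|h_Z\|_1\le C\omega\big(\omega+\lambda|J|^{1/2}\big).
$$

**Proof.** If $Q(b^\circ+h)\le Q(b^\circ)$, then (S3) gives
$$
D(h)+\epsilon\lambda\|h_{Z,J^c}\|_1\le C\omega\|h\|,\qquad\text{and so}\qquad \lambda\|h_Z\|_1\le C\big(\omega+\lambda|J|^{1/2}\big)\|h\| .
$$
Thus Lemma 3 applies to $h/\|h\|$. The values $u_i^\circ$ are bounded below when $I_i=1$, and $\psi(x)\ge\min(x^2,1)/3$. If $\|h\|\le1$, it follows that $D(h)\ge\|h\|^2/C$, and hence $\|h\|\le C\omega<1$.

The sublevel set is convex and contains $h=0$, so it contains no point with $\|h\|>1$ either. It is therefore compact, and the stated bounds follow. $\Box$

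**Proof of Proposition 1.** Let $\hat b=(\hat\delta,\hat\beta)$ minimize $Q$, and put $\hat\Delta=\Delta(\hat b)$. By (2), $|\hat\mu(\hat\alpha)-\hat\mu(\bar\alpha)|\le\lambda\|\hat\alpha-\bar\alpha\|_1$. With $z_0=T\bar uY^\perp$,
$$
\hat\mu(\bar\alpha)-\tilde E(\varphi)=\tilde E\{z_0(\mathrm e^{-\hat\Delta}-1)\},\qquad E(z_0f)=0 . \tag{S4}
$$

Put $\xi=\tilde E(\bar vZ)$ and $J=\{j:|\xi_j|>(1-2\epsilon)\lambda\}$. Choose $\epsilon\in(0,1/2)$ so small that
$$
(1-2\epsilon)^2>1-1/(2K),\qquad a-(1-2\epsilon)^2L/V<1 . \tag{S5}
$$
If $\kappa\le0$, require the last expression to be less than $1/4$. By Lemma 1(i), $|J|\lesssim n^{1-\eta}$ in general, and $|J|\lesssim n^{1/4}$ if $\kappa\le0$.

*Step 1: a preliminary bound.* Condition (S3) holds at $b^\circ=0$ with
$$
\omega=\lambda+\|\tilde E(\bar vf)\|+\|\xi_J\|\lesssim\{(1+|J|)/n\}^{1/2}.
$$
By Lemma 4, a minimizer exists whp, and
$$
\|\hat b\|^2+\tilde E\{T\bar u\psi(\hat\Delta)\}+\lambda\|\hat\beta\|_1\lesssim(1+|J|)/n . \tag{S6}
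$$
Substitute $\mathrm e^{-x}-1=-x+\psi(x)$ in (S4). By (S1) and (S6), the difference in (S4) is $\lesssim(1+|J|)/n$. This proves (6) when $\kappa\le0$.

From now on let $0<\kappa<1$ and $\theta=\sqrt{k/n}$. Both $\theta^2$ and $\lambda$ are $\lesssim n^{-\eta}\theta$.

*Step 2: an upper bound on the weights.* For a treated subject $i$, let $Q^{(i)}$ be $Q$ with the $i$th summand deleted. Let $\hat b^{(i)}$ be its minimizer of smallest norm, or zero if it has no minimizer.

Deleting one summand changes $\xi$ and $\tilde E(\bar vf)$ by $\lesssim1/n$ in supremum norm, uniformly in $i$. It changes the count in Lemma 3 by at most one. The argument of Step 1 therefore applies to all the $Q^{(i)}$ on a single event. It shows that whp they all have minimizers, and $\max_i\|\hat b^{(i)}\|\lesssim n^{-\eta}$. Since $\hat b^{(i)}$ is independent of $Z_i$, it follows that $\max_i|\Delta_i(\hat b^{(i)})|\lesssim n^{-\eta}$.

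Now $Q=Q^{(i)}+\bar u_i\mathrm e^{-\Delta_i}/n$. Adding the inequalities $Q(\hat b)\le Q(\hat b^{(i)})$ and $Q^{(i)}(\hat b^{(i)})\le Q^{(i)}(\hat b)$ gives $\hat\Delta_i\ge\Delta_i(\hat b^{(i)})$. Thus whp
$$
\hat\Delta_i\ge-1\quad\text{for every treated subject } i. \tag{S7}
$$

*Step 3: approximation by soft thresholding.* Put $y=S_\lambda(\xi)$ and $b^\circ=(0,y/q)$. By Lemma 1, whp $y$ has at most $2k$ nonzero entries, and
$$
\|y\|=o_p(\theta),\qquad \lambda\|y\|_1=\{V+o_p(1)\}\theta^2,\qquad \max_i|\Delta_i(b^\circ)|\lesssim\theta . \tag{S8}
$$
Consequently, $v^\circ=\bar v-T\bar u\,Z^{\mathrm T}y/q$ up to a term that is $\lesssim\theta^2$ uniformly in $i$. By (S1), $\|\tilde E(v^\circ f)\|\lesssim n^{-1/2}+\theta^2$. By Lemma 2,
$$
\tilde E(v^\circ Z)=\xi-y+d,\qquad d=-(\Sigma-\mathrm{Id})y+R,
$$
where the $\lceil k\rceil$ largest entries of $R$ have norm $\lesssim\theta^2$. The other entries of $R$ are then uniformly $\lesssim\theta/\sqrt n$. We claim that
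$$
\|d_J\|+\|S_{\epsilon\lambda}(d)\|\lesssim n^{-\eta}\theta . \tag{S9}
$$

First, $\|R_J\|\lesssim\theta^2+\theta(|J|/n)^{1/2}$ and $\|S_{\epsilon\lambda/2}(R)\|\lesssim\theta^2$, as required.

Second, for $j\ne j'$ we have $|\Sigma_{jj'}|\le1-1/K$, so $\mathrm{var}(Z_j\pm Z_{j'})\le4\{1-1/(2K)\}$. If both indices lie in $J$, then $|\xi_j\pm\xi_{j'}|>2(1-2\epsilon)\lambda$ for one of the two signs. By (S2) and (S5), whp this event has conditional probability at most $n^{-\eta}k/p$, uniformly in the pair. The bound on row sums now gives
$$
\sum_{j,j'\in J,\ j\ne j'}|\Sigma_{jj'}|\lesssim n^{-\eta}k .
$$
Since $y$ is supported on $J$,
$$
\|\{(\Sigma-\mathrm{Id})y\}_J\|^2\le K\|y\|_\infty^2\sum_{j,j'\in J,\ j\ne j'}|\Sigma_{jj'}|\lesssim n^{-\eta}\theta^2 .
$$

Third, write $y=y'+y''$, where $y''=S_{\{1+\epsilon/(2K)\}\lambda}(\xi)$. Then $\|(\Sigma-\mathrm{Id})y'\|_\infty\le\epsilon\lambda/2$. By Lemma 1(i), $\|(\Sigma-\mathrm{Id})y''\|\le K\|y''\|\lesssim n^{-\eta}\theta$. These three sets of bounds prove (S9).

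The vector $\xi-y$ is a subgradient of $\lambda\|\cdot\|_1$ at $y/q$. Outside $J$, the entries of $y$ vanish and those of $\xi$ have size at most $(1-2\epsilon)\lambda$. Therefore (S3) holds with
$$
\omega=\lambda+\|\tilde E(v^\circ f)\|+\|d_J\|+\|S_{\epsilon\lambda}(d)\|\lesssim n^{-\eta}\theta .
$$
Put $h=\hat b-b^\circ$. Lemma 4 gives
$$
\|h\|^2+\tilde E(\hat v-v^\circ)^2\lesssim n^{-\eta}\theta^2 . \tag{S10}
$$
The second term is bounded through $D(h)$, using (S1), (S7) and the inequality $(\mathrm e^{-x}-1)^2\le C\psi(x)$ for $x\ge-2$.

*Step 4: the number of selected covariates.* We have $\tilde E(\hat vU)=\xi-y+d+d'$, where
$$
d'=\tilde E\{(\hat v-v^\circ)Z\}+B\tilde E(\hat vf_{1:s}).
$$
By Lemma 2, (S10) and (2), $\|d'_S\|\lesssim n^{-\eta}\theta$ uniformly over $|S|\le n$.

Let $g=\lambda/\log^2n$. Suppose that $\hat\beta_j\ne0$ and $|\xi_j|\le\lambda-g$. Since $|\tilde E(\hat vU_j)|=\lambda$, for large $n$ we have
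$$
|d_j|+|d'_j|\ge g\ \text{ if } j\in J,\qquad |S_{\epsilon\lambda}(d_j)|+|d'_j|\ge g\ \text{ if } j\notin J .
$$
By (S9), any set of at most $n$ such indices has size $\lesssim n^{-\eta}\theta^2/g^2\lesssim n^{-\eta}k$. Their total number is therefore $o_p(k)$.

Conversely, if $\hat\beta_j=0$ and $|\xi_j|>\lambda+g$, then $|h_{Z,j}|\ge g$. By (S10), there are $o_p(k)$ such indices. Lemma 1(ii) gives $N(\lambda\pm g)=k\{1+o_p(1)\}$. Since $s$ is fixed, $\hat k/k\to1$.

*Step 5: the bias.* Let $z$ be admissible. For a small fixed $x\ne0$, put $z'=\bar v+xz$, and take a constant $t>\{E(z'^2)/V\}^{1/2}$. By Lemma 1(i), $\|S_{t\lambda}\{\tilde E(z'Z)\}\|\lesssim n^{-\eta}\theta$. Hence
$$
y^{\mathrm T}\tilde E(z'Z)\le t\lambda\|y\|_1+o_p(\theta^2).
$$
Subtract $y^{\mathrm T}\xi\ge\lambda\|y\|_1$, and let $t$ decrease to its lower bound. Using (S8) and $\sqrt{1+w}\le1+w/2$, we obtain
$$
x\,y^{\mathrm T}\tilde E(zZ)\le\{xE(z\bar v)+x^2E(z^2)/2+o_p(1)\}\theta^2 .
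$$
Letting $x$ tend to zero from both sides shows that $y^{\mathrm T}\tilde E(zZ)=\{E(z\bar v)+o_p(1)\}\theta^2$.

By Step 4, $h_Z$ has $O_p(k)$ nonzero entries. So (S1) and (S10) give $h_Z^{\mathrm T}\tilde E(zZ)=o_p(\theta^2)$.

Suppose in addition that $z$ vanishes when $T=0$. Then (S7), Lemma 2 and the sparsity of $\hat\beta$ give
$$
\tilde E\{|z|\psi(\hat\Delta)\}\le C\tilde E(|z|\hat\Delta^2)=O_p(\|\hat b\|^2)=o_p(\theta^2),
$$
where the last step uses (S8) and (S10). Combining these facts,
$$
\tilde E\{z(\mathrm e^{-\hat\Delta}-1)\}=-\hat\delta^{\mathrm T}\tilde E(zf)-\{E(z\bar v)/q+o_p(1)\}\frac kn . \tag{S11}
$$
For $z=z_0$, the first term is $o_p(n^{-1/2})$ and $E(z_0\bar v)/q=\rho_1$. Together with (S4), this proves (6). $\Box$

**Proof of Corollary 1.** Parts (i) and (ii) follow from (6) and the central limit theorem.

For (iii), (S6) and (S7) give $\tilde E(\hat v-\bar v)^2=o_p(1)$ and, whp, $\hat u\le\mathrm e\,\bar u$ among the treated. Also $\max_i|(\hat\alpha-\bar\alpha)^{\mathrm T}F_i|\lesssim\lambda$. By the Cauchy–Schwarz inequality, the ratio multiplying $\hat k/n$ converges to $\rho_1$. The result follows from (6) and $\hat k/k\to1$. $\Box$

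**Proof of Proposition 2.** Put $\dot m=(\hat\alpha-\bar\alpha)^{\mathrm T}F$. Then
$$
\hat\mu'(\hat\alpha)-\tilde E'(\varphi)=\tilde E'\{z_0(\mathrm e^{-\hat\Delta}-1)-\hat v\dot m\}.
$$
Let $E'$ denote expectation over a new observation, given the first sample. Under $E'$, the $L^4$ norm of $\dot m$ is $O_p(\lambda)$. By the exponential moment assumption, every fixed $L^r$ norm of $\mathrm e^{-\hat\Delta}-1$ is $O_p(\|\hat b\|)$, and $\|\hat b\|\lesssim n^{-\eta}$ by (S6).

The summand therefore has conditional variance $o_p(1)$. Since $E(\bar vF)=0$, we also have
$$
E'(\hat v\dot m)=E'\{(\hat v-\bar v)\dot m\}=o_p(n^{-1/2}).
$$
By the independence of $Z$ and the identity $E(z_0f)=0$,
$$
\begin{aligned}
E'\{z_0(\mathrm e^{-\hat\Delta}-1)\}&=E'(\mathrm e^{-\hat\beta^{\mathrm T}Z})\,E'(z_0\mathrm e^{-\hat\delta^{\mathrm T}f})\\
&=\tfrac12\hat\delta^{\mathrm T}E(z_0ff^{\mathrm T})\hat\delta+o_p(\|\hat\delta\|^2).
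\end{aligned}
$$
If $\kappa\le0$, this is $o_p(n^{-1/2})$ by (S6).

If $\kappa>0$, apply (S11) to the coordinates of $T\bar uf$. The left side is $\tilde E\{(\hat v-\bar v)f\}=O_p(\lambda)$, so
$$
\hat\delta=-\Big[\{E(T\bar uff^{\mathrm T})\}^{-1}E(T\bar u^2f)+o_p(1)\Big]\frac{k}{nq}+O_p(\lambda).
$$
The leading vector in brackets is the coefficient vector of $\bar u^{\mathrm{lin}}$. Substitution gives the result, because $\lambda k/n+\lambda^2=o(n^{-1/2})$. $\Box$

### II.2 Proofs of Propositions 3 and 4

In this subsection $a>1$. Let $\mathcal B$ be the set of vectors $v=Tw-1$ that satisfy (2) and have $w\ge0$.

**Lemma 5.** *If $z$ is admissible and $Tz\ge0$, then*
$$
\sup_{v\in\mathcal B}\tilde E(vz)\le\{cE(z^2)\}^{1/2}+o_p(1).
$$

**Proof.** We may assume $\sigma^2=E(z^2)>0$. Fix $x\in(0,1)$, and apply Lemma 1 with $t^2=2x\sigma^2\log(p/n)/n$. Then $m\ge n^{1+\eta}$.

Every $v\in\mathcal B$ has $\tilde E|v|\le2$ and $\tilde E|vz|\le\tilde E(vz)+2\tilde E|z|$. By Lemma 1(iii), uniformly on $\mathcal B$,
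$$
(n/m)\,y^{\mathrm T}\tilde E(vZ)\ge\{1-o_p(1)\}\tilde E(vz)-o_p(1).
$$
On the other hand, (2) and Lemma 1(i)–(ii) give
$$
y^{\mathrm T}\tilde E(vZ)\le\lambda\|y\|_1+C\lambda\|y\|=\{\sigma\sqrt{c/x}+o_p(1)\}m/n .
$$
Let $x$ increase to 1. $\Box$

Call $u\in\mathcal U$ *regular* if it is bounded above, and bounded away from zero on $\mathcal X_0$.

**Lemma 6.** *Let $u$ be regular with $V(u)<c$. There is $\epsilon>0$ such that, for every fixed $t>0$, whp there is a vector $u'\ge0$ with*
$$
|u_i'-u(X_i)|\le tI_i,\qquad \tilde E(v_{u'}f)=0,\qquad \|\tilde E(v_{u'}U)\|_\infty\le(1-\epsilon)\lambda .
$$

**Proof.** Choose $\epsilon\in(0,1/2)$ with $(1-2\epsilon)^2c>V(u)$. We may assume $t<\inf_{\mathcal X_0}u$. Put $\xi=\tilde E(v_uZ)$. By Lemma 1(i),
$$
\omega:=\|\tilde E(v_uf)\|+\|S_{(1-2\epsilon)\lambda}(\xi)\|=o_p(1).
$$
Taking $u'=u-d$, it suffices to show that $(\tilde E(v_uf),\xi)$ belongs to the compact convex set
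$$
\big\{(\tilde E(df),\ \tilde E(dZ)+x):\ |d_i|\le tI_i,\ \|x\|_\infty\le(1-\epsilon)\lambda\big\}.
$$
If it does not, separation gives a unit vector $h$ with
$$
t\tilde E\{I|\Delta(h)|\}+(1-\epsilon)\lambda\|h_Z\|_1<\tilde E\{v_u\Delta(h)\}\le\omega+(1-2\epsilon)\lambda\|h_Z\|_1 .
$$
Then $\lambda\|h_Z\|_1\le\omega/\epsilon$, and Lemma 3 implies $tc_0^2\le\omega$. The probability of this tends to zero. $\Box$

**Proof of Proposition 3.** We work in $L^2$ of the measure $E(T\,\cdot)$, and write $\phi(u)=u\log u-u$.

*Step 1: regular functions.* Truncate $u^*$ at a high level, and restore (4) by adding a linear function of $f$ on $\mathcal X_0$. The correction tends uniformly to zero as the level increases, so the result is eventually regular. In particular, $V_0<\infty$.

Given any $u\in\mathcal U$, mix it with a small proportion of a regular function, and then truncate and correct in the same way. This shows that regular functions are dense in $\mathcal U$. Since $c>V_0$, one further mixture shows that regular functions with $V(u)<c$ are dense in $\mathcal U_c=\{u\in\mathcal U:V(u)\le c\}$.

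Suppose that $V<\infty$ and that $\bar u$ is not linear in $f$. On a sufficiently large set where $f$ is bounded, the least squares residual of $\bar u$ on $f$ among the treated is bounded and nonzero. Subtracting a small multiple of it from $\bar u$ on that set gives a member of $\mathcal U$ with smaller variance. Thus $V_0<V$.

*Step 2: the population problem.* Since $-1\le\phi(u)\le u^2$, the function $H$ is continuous and strictly convex on the nonnegative cone. The set $\mathcal U_c$ is nonempty, closed, convex and bounded. Hence $u_c$ exists and is unique.

The value function
$$
(b,c')\mapsto\inf\{H(u):u\ge0,\ E(v_uf)=b,\ V(u)\le c'\}
$$
is convex and nonincreasing in $c'$. It is finite near $(0,c)$, as one sees by perturbing a regular function with $V(u)<c$ on $\mathcal X_0$. Take a subgradient $(-\gamma_c,-\tau/2)$ at $(0,c)$, where $\tau\ge0$. For all square integrable $u\ge0$,
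$$
H(u)+\gamma_c^{\mathrm T}E(v_uf)+\tfrac\tau2\{V(u)-c\}\ge H(u_c).
$$
Taking $u=u_c$ shows that $\tau\{V(u_c)-c\}=0$, so $u_c$ minimizes the left side.

The pointwise minimizer of the integrand is the solution of (7). Replacing $u_c$ by this solution on sets where the solution is bounded shows that the two agree almost surely.

If $\tau=0$, then $u_c=\bar u$ and $V\le c$. Conversely, if $V\le c$, then for $u\in\mathcal U$,
$$
H(u)-H(\bar u)\ge E\{T(u-\bar u)\log\bar u\}=0 .
$$
So $u_c=\bar u$, and (7) holds with $\tau=0$ and $\gamma_c=\bar\gamma$. This proves (i).

*Step 3: existence and an entropy bound.* Take $u'$ from Lemma 6. Since $\mathrm e^{-x}\ge-u'x-\phi(u')$, the objective (1) is at least
$$
-\tilde E\{T\phi(u')\}+\epsilon\lambda\sum_{j\ge1}|\gamma_j| .
$$
For bounded slopes, it also diverges as $|\gamma_0|\to\infty$, provided both treatment groups are nonempty. So a minimizer exists whp.

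By convexity and the optimality conditions,
$$
\tilde E[T\{\phi(u')-\phi(\hat u)\}]\ge\hat\gamma^{\mathrm T}\tilde E\{(\hat v-v_{u'})F\}\ge0 .
$$
Let $t\downarrow0$ in Lemma 6, and let the regular function approach $u_c$. This yields
$$
\tilde E\{T\phi(\hat u)\}\le H(u_c)+o_p(1). \tag{S12}
$$

*Step 4: convergence.* Put $v_c=v_{u_c}$ and $\mathcal K=\tilde E[T\{\hat u\log(\hat u/u_c)-\hat u+u_c\}]$. By (7),
$$
\mathcal K=\tilde E[T\{\phi(\hat u)-\phi(u_c)\}]+\gamma_c^{\mathrm T}\tilde E\{(\hat v-v_c)f\}+\tau\tilde E\{(\hat v-v_c)v_c\}.
$$
The first term is at most $o_p(1)$ by (S12). The second is $o_p(1)$ by (2) and (4).

If $\tau>0$, then $u_c\le1+|\gamma_c^{\mathrm T}f|/\tau$, so $v_c$ is admissible. In that case $E(v_c^2)=c$, and Lemma 5 shows that the third term is at most $o_p(1)$. Hence $\mathcal K=o_p(1)$.

The inequality $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$ and the Cauchy–Schwarz inequality give
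$$
\tilde E(T|\hat u-u_c|)\le\big[2\mathcal K\,\tilde E\{T(\hat u+u_c)\}\big]^{1/2}=o_p(1).
$$
This proves convergence of $\hat\mu(0)$ for bounded outcomes. For general outcomes, apply Lemma 5 with $z=T|Y|1\{|Y|>x\}$ and let $x\to\infty$. Finally, $|\hat\mu(\hat\alpha)-\hat\mu(0)|\le\lambda\|\hat\alpha\|_1$. $\Box$

**Proof of Proposition 4.** Let $r=\min(u^*,x)$ and $z=Tr-(1-T)$. As $x\to\infty$, $E(z^2)$ increases to $V^*$. Choose $x$ so that $E(z^2)>c$. Since $r\le u^*$, we have $E(v_{u^*}z)\ge E(z^2)$.

For $v=Tw-1\in\mathcal B$,
$$
\tilde E(Twr)=\tilde E(vz)+\tilde E(z),\qquad E(r)=E(v_{u^*}z)+E(z).
$$
By Lemma 5, uniformly on $\mathcal B$,
$$
\tilde E(Twr)-E(r)\le\{cE(z^2)\}^{1/2}-E(z^2)+o_p(1).
$$
The constant on the right is negative. $\Box$

### II.3 Technical tools

The following are forms of Cramér's theorem (Saulis & Statulevičius 1991, Chapter 3), the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1), and the Hanson–Wright inequality (Rudelson & Vershynin 2013, Theorem 1.1).

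**Lemma 7.** *(i) Let $W_1,\ldots,W_n$ be independent and centered, with $\sum_iE(W_i^2)=1$ and $|E(W_i^r)|\le r!\,b_n^{r-2}E(W_i^2)$ for all integers $r\ge3$. If $(1+x_n^3)b_n\to0$, then $P(\sum_iW_i>x)/\bar\Phi(x)\to1$, uniformly over such variables and $0\le x\le x_n$.*

*(ii) Let $G$ be a square integrable function of independent variables. Let $G_j$ be its value when the $j$th variable is replaced by an independent copy. Then $\mathrm{var}(G)\le\sum_jE\{(G-G_j)_+^2\}$.*

*(iii) Under Assumption 2, there is a constant $C$ depending only on $K$ such that, for every nonempty index set $S$ and every $x>0$,*
$$
P\big(\big|\,\|Z_S\|^2-|S|\,\big|>x\big)\le2\exp\{-\min(x^2/|S|,\,x)/C\}.
$$
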